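# A Short Proof That Competition Among Strategic Arms Excludes Low-Revenue Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Online labor markets motivate a bandit problem in which each arm is a worker who can raise its reward at a cost or keep part of it. Esmaeili, Shin, and Slivkins showed that if the algorithm is sharply adaptive and monotonic, and enough arms can reach the top performance level, then every equilibrium gives the platform essentially optimal revenue. We give a short proof of this theorem. Two linear inequalities show that, at equilibrium, each top arm must be responsible for a fixed share of the lost revenue. If these shares add up to more than one, the loss must be sublinear. The proof needs a weaker condition on the market than the original, and we show that its threshold cannot be lowered.

## 1 Introduction

A platform that assigns tasks to workers can reward good performance with further tasks. When the assignments are made by a multi-armed bandit (MAB) algorithm, the workers play a game against each other, and the platform cannot choose which equilibrium they reach. It therefore wants high revenue at all of them.

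Esmaeili, Shin, and Slivkins (2025), henceforth ESS, obtained such a guarantee for a class of algorithms defined by two properties, sharp adaptivity and monotonicity (their Theorem 5.7). Their proof classifies each arm's pull numbers as optimal or sub-optimal according to the asymptotic behavior of a conditional expected reward. It then follows both classes through a deviation, using six claims and two auxiliary facts.

We avoid the classification by measuring an arm's *shortfall*, the total amount by which its rewards fall below the top level. Revenue and utilities are exact linear functions of the shortfalls and the pull counts. When a top arm switches to top performance, almost all shortfall disappears. Each pull that it takes from a rival removes only a bounded amount of shortfall, so it must gain many pulls. At equilibrium it declines this gain, which means that its own shortfall is already large. Summing over the top arms finishes the proof.

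## 2 Related Work

The closest work is ESS, and theirs is the only earlier proof of the theorem that we know. We take from them the model, the properties required of the algorithm, the deviation to top performance, and the observation that the deviating arm can be regarded as an honest arm. Our contribution is the shortfall argument, together with the weaker condition it gives and the matching example. We reprove every result of theirs that we need.

Feng, Parkes, and Xu (2020) study arms that inflate their rewards within a budget. The coupling that we use for UCB is theirs, as adapted by ESS. Braverman et al. (2019) study arms that withhold rewards and show that arms which see the platform's selections can collude. Ben Yahmed, Calauzènes, and Perchet (2024) use bonus payments to obtain truthful reports from such arms. In the present model the selections are hidden and there are no bonus payments.

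Our argument also has relatives in game theory. Adding up the equilibrium constraints for one fixed deviation per player is the pattern of a smoothness argument (Roughgarden 2015). Our shares have the form of the share functions of Cornes and Hartley (2005) for the contest of Tullock (1980). The example in Section 6 reproduces the classical equilibrium of that contest inside UCB.

## 3 Model, Objectives, and Main Results

### 3.1 Model Details

We use the model of ESS. There are $k$ arms and $n$ rounds. The instance is fixed as $n\to\infty$, while strategies may depend on $n$. Terms $o(n)$ may depend on the instance and the profile.

**Rewards:** Arm $j$ has a maximum level $M_j\in(0,1]$ and a distribution on $[0,M_j]$ with mean $\mu_j$. On its $p$-th pull it sees a fresh sample $r_{j,p}$ and delivers a value $x_{j,p}\in[0,M_j]$, at effort $x_{j,p}-r_{j,p}$. The algorithm sees only the delivered values. Let $M=\max_j M_j$. The *top arms* are $\mathcal A_{\rm top}=\{i:M_i=M\}$, and there are $k_{\rm top}$ of them. The strategy $S_i^*$ always delivers $M_i$.

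**Honest Agents:** Some arms, at least one, are honest: in every profile their effort is never negative. Let $h^*$ be an honest arm of largest mean, and call that mean $\mu^*_{\mathcal H}$. Every arm $i$, honest or not, may play $S_i^*$.

**Blind Observations:** An arm sees only its own history. Its samples, private seed and strategy therefore determine its whole *tape* $x_{j,1},\dots,x_{j,n}$. The other arms affect only how much of this tape is read.

**Utility:** Let $T_j$, $X_j$ and $C_j$ be arm $j$'s number of pulls, total delivered reward and total effort. Write $t_j=\mathbb E[T_j]$. The utility is $u_j=t_j-\mathbb E[C_j]$, which lies in $[0,2n]$. The event $\{T_j\ge p\}$ is independent of $r_{j,p}$, so

$$\mathbb E[C_j]=\mathbb E[X_j]-\mu_jt_j,\qquad u_j=(1+\mu_j)t_j-\mathbb E[X_j].\tag{1}$$

### 3.2 Revenue and Equilibria

The revenue under a profile $S$ is $P(n,S)=\sum_j\mathbb E[X_j]$. It is at most $Mn$.

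**Definition 3.1 (Partial Asymptotic Equilibrium).** A profile $S$ is a partial asymptotic equilibrium if there is a set of *prevalent* arms $\mathcal A_{\rm prev}\supseteq\mathcal A_{\rm top}$ such that

$$u_i(S')\le(1+o(1))\,u_i(S)$$

for every $i\in\mathcal A_{\rm prev}$ and every profile $S'$ that agrees with $S$ on $\mathcal A_{\rm prev}\setminus\{i\}$. An *asymptotic equilibrium* is the case in which all arms are prevalent.

The formal definition in ESS asks only that $\mathcal A_{\rm prev}$ be nonempty. Their proof, however, treats the top arms as prevalent. We state this requirement explicitly because the theorem is false without it (Appendix C).

### 3.3 Robustness

**Definition 3.2 (Robustness).** An algorithm is robust if $P(n,S)\ge\mu^*_{\mathcal H}n-o(n)$ for every instance and every profile $S$.

### 3.4 Main Results

- **No Low-Revenue Equilibria:** Theorem 5.5 is the main theorem of ESS under a weaker condition. Its entire proof, starting from the definitions, is Appendix B.1.
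- **A Top Performance Equilibrium:** The same bookkeeping gives their companion existence result (Theorem 5.6).
- **Failure Below the Threshold:** Theorem 6.1 shows that the constant in our condition is best possible.

All proofs are in Appendix B.

## 4 From Sharp Adaptivity to Robustness

The first property of ESS says that an arm which is pulled often must match the best honest arm on average.

**Definition 4.1 (Sharp Adaptivity).** An algorithm is sharply adaptive if the following holds for every instance, profile, arm $j\ne h^*$ and constant $\alpha>0$. Along the horizons $n$ at which $t_j\ge\alpha n$, we have $\mathbb E[C_j]\ge\alpha(\mu^*_{\mathcal H}-\mu_j)n-o(n)$.

The next two statements are due to ESS. The corollary is the only consequence of sharp adaptivity that we use later.

**Theorem 4.2.** *Every sharply adaptive algorithm is robust.*

**Corollary 4.3.** *If the algorithm is robust and some top arm $i$ plays $S_i^*$, then the revenue is $Mn-o(n)$.*

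## 5 Public-Information Setting

Following ESS, we now take $M$ to be public and $k_{\rm top}\ge2$. We need their two remaining properties only for top arms, so each definition below is implied by theirs.

**Definition 5.1 (Monotonicity).** An algorithm is monotonic if, in any profile and with all samples and seeds fixed, switching a top arm $i$ to $S_i^*$ does not increase $T_j$ for any $j\neq i$.

**Definition 5.2 (Fairness Among the Top Arms, FATA).** An algorithm is FATA if $|t_i-t_j|=o(n)$ whenever top arms $i$ and $j$ play $S_i^*$ and $S_j^*$.

As ESS observed, standard algorithms qualify.

**Theorem 5.3.** *UCB and $\epsilon$-greedy (Appendix A) are robust, monotonic and FATA.*

### 5.1 Excluding Low-Revenue Equilibria

Define the *margin* and the *share* of arm $i$ by

$$a_i=1+\mu_i-M\ge0,\qquad w_i=\frac{a_i}{1+\mu_i}.$$

**Condition 5.4.** $W:=\sum_{i\in\mathcal A_{\rm top}}w_i>1$.

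**Theorem 5.5 (Main Theorem).** *Let the algorithm be monotonic and sharply adaptive, or more generally monotonic and robust. Under Condition 5.4, every partial asymptotic equilibrium $S$ has*

$$P(n,S)=Mn-o(n).$$

*In particular, none has $P(n,S)\le\alpha Mn+o(n)$ for a constant $\alpha<1$.*

**Interpretation of Condition 5.4.** A pull is worth $a_i$ to a top arm that delivers $M$, and $1+\mu_i$ to one that delivers nothing. The share $w_i$ is the ratio of the two. The proof shows that arm $i$ prefers $S_i^*$ unless it already causes a $w_i$ fraction of the revenue loss, up to $o(n)$. When $W>1$, the top arms cannot all do so for a linear loss.

ESS assume that $k_{\rm top}>2(1+\epsilon)/\min_{i\in\mathcal A_{\rm top}}a_i$ for a constant $\epsilon>0$. Since $w_i\ge a_i/2$, their assumption gives $W>1+\epsilon$. Hence Theorem 5.5 contains their Theorem 5.7. Our condition is strictly weaker: theirs never holds with two top arms, while two top arms with $\mu_i=0.4$ and $M=0.5$ have $W=9/7$.

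### 5.2 Existence of a Top Performance Equilibrium

With fairness, a good equilibrium exists whatever the value of $W$. This is Theorem 5.8 of ESS.

**Theorem 5.6.** *Let the algorithm be robust, monotonic and FATA. Suppose that $k_{\rm top}\ge2$ and that every top arm has $a_i>0$. Then any profile in which each top arm $i$ plays $S_i^*$ is a partial asymptotic equilibrium with revenue $Mn-o(n)$.*

The assumption $a_i>0$ is implicit in ESS. It excludes only the case $\mu_i=0$, $M=1$, in which $S_i^*$ earns zero and their utility ratio is undefined.

## 6 Failure Below the Threshold

In a small market an arm can deliver $M$ for a while and then live off its average. If its rivals do the same, UCB divides the pulls roughly in proportion to the total rewards delivered. This is a Tullock contest, and its equilibrium revenue is below $Mn$ exactly when $W<1$.

**Theorem 6.1.** *Suppose that $k_{\rm top}\ge 2$, that the top arms are not honest and have a common mean $\mu$, and that $\mu^*_{\mathcal H}=0$. If $W<1$, then UCB has a partial asymptotic equilibrium with revenue $\theta n-O(1)$, where*

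$$\theta=(1+\mu)(1-1/k_{\rm top})<M.$$

For example, two top arms with $M=1$ and $\mu<1$ have $W=2\mu/(1+\mu)$, which comes arbitrarily close to $1$. The constant $1$ in Condition 5.4 therefore cannot be lowered. We make no claim about the case $W=1$.

## Appendix A: UCB and $\epsilon$-Greedy

These are the algorithms of Auer, Cesa-Bianchi, and Fischer (2002), tuned as in ESS, with the tie-breaking made explicit. Both begin by pulling each arm once. Let $\bar x_j(q)$ be the average of the first $q$ entries of arm $j$'s tape.

**UCB.** An arm $j$ with $q$ pulls has index $U_j(q)=\bar x_j(q)+\sqrt{2\ln(n)/q}$. Pull an arm of largest index, breaking ties by a fixed order.

**$\epsilon$-Greedy.** With probability $\epsilon=\min\{1,32(k\ln(n)/n)^{1/3}\}$, *explore* by pulling a uniformly random arm. Otherwise *exploit* by pulling an arm of largest empirical mean. Ties are broken by a uniformly random order drawn afresh in each round.

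## Appendix B: Proofs

### B.1 The Main Theorem

**Proof of Theorem 4.2.** Since $\sum_jt_j=n$, it suffices to show that $\mathbb E[X_j]\ge\mu^*_{\mathcal H}t_j-o(n)$ for each $j$. For $j=h^*$ this follows from (1) and honesty.

For $j\ne h^*$, suppose that $\mathbb E[X_j]\le\mu^*_{\mathcal H}t_j-\delta n$ for some $\delta>0$ and infinitely many $n$. Pass to a subsequence of these on which $t_j/n\to\tau$. We have $\tau\ge\delta$ because $X_j\ge0$. Sharp adaptivity with $\alpha=\tau-\delta/2$, together with (1), gives

$$\mathbb E[X_j]-\mu^*_{\mathcal H}t_j\ \ge\ (\mu^*_{\mathcal H}-\mu_j)(\alpha n-t_j)-o(n)\ \ge\ -\delta n/2-o(n),$$

a contradiction. ∎

**Proof of Corollary 4.3.** Replace arm $i$ by an honest arm whose samples all equal $M$. No tape changes, so the revenue does not change. The new instance has $\mu^*_{\mathcal H}=M$, and robustness applies to it. ∎

**Proof of Theorem 5.5.** Define the shortfall of arm $j$ by

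$$D_j=\mathbb E\Big[\sum_{p=1}^{T_j}(M-x_{j,p})\Big]\ge0,$$

and let $D=\sum_jD_j$. Since $D_j=Mt_j-\mathbb E[X_j]$, the definition of revenue and (1) give

$$P(n,S)=Mn-D,\qquad u_j=a_jt_j+D_j.\tag{2}$$

We must show that $D=o(n)$.

Fix a top arm $i$, and use primes for the profile $(S_i^*,S_{-i})$. Then $D_i'=0$, and $D'=o(n)$ by Corollary 4.3. The expected number of pulls that $i$ gains is

$$\Delta=t_i'-t_i=\sum_{j\ne i}(t_j-t_j').$$

An arm $j\ne i$ has the same tape in both profiles, and $T_j'\le T_j$ by monotonicity. The deviation thus deletes $T_j-T_j'$ terms from the sum defining its shortfall, and each term is at most $M$. Hence $D_j\le D_j'+M(t_j-t_j')$. Summing over $j\neq i$ gives

$$D\le D_i+M\Delta+o(n).\tag{3}$$

By (2), the deviation changes $i$'s utility by $a_i\Delta-D_i$. Since $S$ is an equilibrium and $u_i\le2n$,

$$a_i\Delta\le D_i+o(n).\tag{4}$$

Multiplying (3) by $a_i$ and substituting (4), we get

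$$a_iD\le(a_i+M)D_i+o(n)=(1+\mu_i)D_i+o(n).$$

That is, $w_iD\le D_i+o(n)$. Summing over the top arms gives $WD\le D+o(n)$. As $W>1$, we conclude that $D=o(n)$. ∎

### B.2 The Top Performance Equilibrium

**Proof of Theorem 5.6.** Consider any profile $S$ in which all top arms always deliver $M$. Corollary 4.3 gives $D=o(n)$, which is the revenue claim. A non-top arm $j$ has $(M-M_j)t_j\le D_j\le D$, so $t_j=o(n)$. By FATA and (2), each top arm $i$ has

$$t_i=n/k_{\rm top}\pm o(n),\qquad u_i=a_in/k_{\rm top}\pm o(n).\tag{5}$$

Take $\mathcal A_{\rm prev}=\mathcal A_{\rm top}$, and let $S'$ change the strategies of one top arm $i$ and of the non-top arms. Another top arm still delivers $M$, so $D_i(S')=o(n)$. By monotonicity and (5),

$$t_i(S')\le t_i(S_i^*,S'_{-i})\le n/k_{\rm top}+o(n).$$

Now (2) gives $u_i(S')\le a_in/k_{\rm top}+o(n)$. This is $(1+o(1))u_i(S)$ because $a_i>0$. ∎

### B.3 The Two Algorithms

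The following lemma is the last-pull argument of ESS, stated for a single run. Let $e_n=1+\sqrt{2n\ln n}$.

**Lemma B.1.** *In a run of UCB, suppose that $\lambda\in[0,1]$ and that some arm $j$ has $U_j(q)\ge\lambda$ for all $1\le q\le T_j$. Then every arm $i$ has $X_i\ge\lambda T_i-e_n$.*

**Proof.** This is clear if $T_i=1$. Otherwise, arm $i$ had the largest index just before its last pull, so $U_i(T_i-1)\ge\lambda$. Multiplying by $T_i-1$ gives $X_i\ge\lambda(T_i-1)-\sqrt{2n\ln n}$. ∎

**Proof of Theorem 5.3.**

*Robustness.* Hoeffding's inequality (1963) says that the average of $q$ i.i.d. variables in $[0,1]$ falls more than $s$ below their mean with probability at most $e^{-2qs^2}$. By honesty and a union bound, with probability at least $1-n^{-3}$,

$$\bar x_{h^*}(q)\ge\mu^*_{\mathcal H}-\sqrt{2\ln(n)/q}\quad\text{for all }1\le q\le n.\tag{6}$$

For UCB, apply Lemma B.1 on this event with $j=h^*$ and $\lambda=\mu^*_{\mathcal H}$, and sum over $i$.

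For $\epsilon$-greedy, let $m=\lceil n^{3/4}\rceil$. With probability $1-o(1)$, (6) holds together with two further events:

- There are at most $m$ exploration rounds. This follows from Markov's inequality.
- Arm $h^*$ has at least $n^{1/3}$ pulls by round $m$. This follows from Chebyshev's inequality, since its exploration count is binomial with mean $\Omega(n^{5/12})$.

On these events, the empirical mean of $h^*$ is at least $\lambda=\mu^*_{\mathcal H}-n^{-1/6}\sqrt{2\ln n}$ after round $m$. Let $q$ be arm $i$'s count just before its last exploitation pull after round $m$, or $0$ if there is no such pull. Then $X_i\ge\lambda q$ and $q\ge T_i-2m$. Hence $X_i\ge\mu^*_{\mathcal H}T_i-o(n)$, and we again sum over $i$.

*Monotonicity of UCB.* Compare the original run with the run in which a top arm $i$ switches to $S_i^*$. In both runs, the pulls of the other arms form an initial segment of one sequence, determined by the tapes of those arms. Suppose that the two segments have equal length after some round $t\ge k$. Then all counts agree, and $i$'s index is at least as large in the deviating run. If that run extends its segment in the next round, so does the original. Thus the deviating run never has the longer segment.

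*Monotonicity of $\epsilon$-greedy.* We show by induction on the rounds that no arm $j\ne i$ has more pulls in the deviating run. Initial and exploration pulls agree in the two runs. It remains to consider an exploitation round in which the deviating run pulls an arm $j\neq i$ whose two counts are equal.

In the deviating run $i$ has mean $M$, so $j$ has mean $M$ in both runs. An arm with mean $M$ in the original run has delivered only $M$. It therefore has mean $M$ in the deviating run too, either by the induction hypothesis or because it is $i$. Since $j$ wins the tie in the larger set, it wins in the smaller one, and the original run also pulls $j$.

*FATA.* Take two arms that always deliver $M$. Under UCB the one with more pulls has the smaller index, so their counts differ by at most one. Under $\epsilon$-greedy they are equally likely to be pulled in every round after the first $k$. ∎

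### B.4 The Example Below the Threshold

**Proof of Theorem 6.1.** Write $\kappa=k_{\rm top}$ and $v=1+\mu$. The inequality $W=\kappa(1-M/v)<1$ is equivalent to $\theta<M$. Take $n$ large, and put

$$L=\lfloor\theta n/(\kappa M)\rfloor,\qquad B=ML.$$

In the profile $S$, each top arm delivers $M$ on its first $L$ pulls and $0$ afterwards. The other arms deliver $0$, which is allowed because $\mu^*_{\mathcal H}=0$. We take $\mathcal A_{\rm prev}=\mathcal A_{\rm top}$.

We first show that a top arm $j$ following $S_j$ has $T_j\ge L$, whatever the others do. Suppose that $T_j<L$. Then $j$ delivers only $M$, so its index always exceeds that of any arm with $L$ pulls. Hence no arm gets more than $L$ pulls. Lemma B.1 with $\lambda=M$ also gives $(M-M_\ell)T_\ell\le e_n$ for every non-top arm $\ell$. It follows that $n\le\kappa L+o(n)\le\theta n/M+o(n)$, which is false for large $n$.

Thus $X_j=B$, and the revenue under $S$ is $\kappa B=\theta n-O(1)$. The empirical mean of $j$ never increases, so Lemma B.1 applies with $\lambda=B/T_j$. For every arm $i$ it gives

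$$B\,T_i\le(X_i+e_n)\,T_j.\tag{7}$$

Under $S$, (7) shows that non-top arms get $O(e_n)$ pulls and that the counts of the top arms differ by $O(e_n)$. By (1), each top arm has

$$u_i(S)=vn/\kappa-B\pm o(n)=vn/\kappa^2\pm o(n).$$

Now let a top arm $i$ and the non-top arms deviate arbitrarily. Put $z=X_i+e_n$ and

$$b=(\kappa-1)B=vn(1-1/\kappa)^2-O(1).$$

Summing (7) over the other top arms $j$ gives $bT_i\le z(n-T_i)$, that is, $T_i\le nz/(z+b)$. By the AM–GM inequality, every run satisfies

$$vT_i-X_i\ \le\ vn+b-\Big(\frac{vnb}{z+b}+z+b\Big)+e_n\ \le\ \big(\sqrt{vn}-\sqrt b\big)^2+e_n\ =\ \frac{vn}{\kappa^2}+o(n).$$

Taking expectations and using (1), the deviation earns at most $(1+o(1))u_i(S)$. ∎

## Appendix C: Further Remark on the Prevalent Set

**Why must the top arms be prevalent?** Run UCB on six arms. Arms $1,\dots,5$ are not honest, have $M_i=1$, and always sample $1/2$. Arm $6$ is honest, has $M_6=1/2$, and always samples $0$. The condition of ESS holds with $\epsilon=1/5$.

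Let arm $1$ always deliver $1/\ln n$, and let every other arm deliver $0$. By Lemma B.1, each other arm gets at most $e_n\ln n=o(n)$ pulls. So $u_1=3n/2-o(n)$, while by (1) no profile gives arm $1$ more than $3n/2$. If $\mathcal A_{\rm prev}=\{1\}$ were allowed, this profile would be a partial asymptotic equilibrium with revenue $o(n)$. Competition can force high revenue only when the competing arms are subject to the equilibrium constraint.
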